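# The Sample Complexity of Circuits of LLM Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification circuit queries LLM classifiers one after another and decides when to stop and predict. The best circuit depends on the joint behavior of the classifiers, which has to be learned. How many labeled prompts does this take? We answer this question for arbitrary prompt distributions, with no model of how the classifiers are correlated across prompts. Suppose that one error costs as much as $k$ of the cheapest queries, and that no classifier has accuracy below $(1-\gamma)/2$ on any prompt. The logarithm of the number of prompts needed to come within $\varepsilon$ of the optimal circuit is of order $\sqrt k+\gamma k$ if each classifier can be queried once. It is of order $\varepsilon^{-1}\log k+\gamma^2k$ if queries can be repeated. The upper and lower bounds on these exponents match up to a factor $O(\log(1/\varepsilon))$. For $\gamma=0$ and repeatable queries, we also give a polynomial-time learner that loses only a logarithmic factor in cost.

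## 1 Introduction

Language models differ in price, and they fail on different inputs. Khalaf et al. (2026) describe routers, cascades and votes as special cases of a *classification circuit*, an adaptive rule for querying a pool of noisy instruments. When the joint law of the label and the responses is known, a dynamic program finds the circuit with the best tradeoff between error and cost.

In practice this law is unknown. Khalaf et al. fit a model with a few latent prompt types and solve the program for that model. The method works well on their tasks, but it has no statistical guarantee, and they identify estimation as an obstacle to using larger pools. Existing theory mainly treats two extremes. Aggregation is easy to learn when responses are independent given the label, and it takes exponentially many examples when their law is arbitrary (Lin and Chen, 2023). The first case excludes the correlated errors of LLMs, and the second ignores that each instrument is trying to answer the question. This leaves a basic problem open:

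> *How many labeled prompts are needed to learn the optimal circuit?*

We show that the answer depends on how strongly an instrument can favor the wrong label, and on whether it can be asked again. Let $k$ and $\gamma$ be as in the abstract. For a small fixed excess loss, the number of prompts is as follows, up to a factor logarithmic in the pool size.

| | Each instrument once | Repeated queries |
|---|---|---|
| Never worse than chance ($\gamma=0$) | $e^{\Theta(\sqrt k)}$ | $k^{\Theta(1)}$ |
| General $\gamma$ | $e^{\Theta(\sqrt k+\gamma k)}$ | $e^{\Theta(\log k+\gamma^2k)}$ |
| Unrestricted ($\gamma=1$) | $e^{\Theta(k)}$ | $e^{\Theta(k)}$ |

The upper right entry has the hypotheses on accuracy and repetition under which Khalaf et al. prove their scaling laws, except that the accuracies are now hidden. In this case polynomially many prompts suffice, whatever the correlations are and although the optimal circuit may have exponentially many states.

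The reason is that a good circuit needs to find out very little about the prompt. When instruments rarely favor the wrong label, responses that reveal much about the prompt also make its label cheap to determine, so the circuit can stop. A circuit that finds out little about each prompt cannot overfit the training set.

**Contributions.**

- **A learner with a guarantee.** We run the dynamic program on the training prompts with clipped likelihood ratios, and prove an oracle inequality that holds for every prompt distribution (Proposition 1).
- **The sample complexity of circuits.** We prove the upper and lower bounds in the table (Theorems 1 and 2). In the polynomial case, we show that the exponent is $1/\varepsilon$ up to a logarithmic factor.
- **Large pools in polynomial time.** For $\gamma=0$ and repeated queries, linear programming gives a circuit that nearly matches the accuracy of any other at a logarithmic multiple of its cost (Theorem 3).

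## 2 Problem Formulation

A prompt $Z$ is drawn from an unknown distribution and has label $y(Z)\in\{-1,+1\}$. The pool contains $n\ge2$ instruments. A call to instrument $i$ has a known cost $c_i\ge1$. On prompt $z$ it returns a sign with mean $\mu_i(z)$. Its *edge* is $b_i(z)=y(z)\mu_i(z)$, so its accuracy on $z$ is $(1+b_i(z))/2$.

**Assumption 1 (Conditional independence).** Given the prompt, all calls are independent.

This is the independence assumption of Khalaf et al. It allows arbitrary correlation across prompts.

**Definition 1 (Circuit).** A circuit $\pi$ is a possibly randomized rule that makes a bounded number of calls, each chosen from the earlier responses, and then predicts a label $\hat Y$. In the *single-use* regime it may call each instrument at most once. In the *repeatable* regime there is no such restriction.

Let $\mathsf E(\pi)$ be the error probability and $\mathsf C(\pi)$ the expected cost. We fix a price $\lambda=1/k$ with $k\ge2$ and write
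$$\mathcal L(\pi)=\mathsf E(\pi)+\lambda\mathsf C(\pi),\qquad \mathrm{OPT}=\inf_\pi\mathcal L(\pi),$$
where the infimum is over the circuits of the given regime.

**Definition 2 (Systematic noise).** The pool has systematic noise at most $\gamma\in[0,1]$ if $b_i(z)\ge-\gamma$ for all $i$ and $z$.

Every pool satisfies this with $\gamma=1$. Even with $\gamma=0$, an instrument may be perfect on some prompts and useless on others, in any pattern.

**Definition 3 (Sample complexity).** A learner receives independent labeled prompts, may call the instruments on them, and returns a circuit $\hat\pi$. Let $N^\star$ be the least number of prompts with which some learner guarantees $\mathbb E\,\mathcal L(\hat\pi)\le\mathrm{OPT}+\varepsilon$, for all costs and all prompt distributions with systematic noise at most $\gamma$.

**Remark 1.** Our circuits see the prompt only through the responses. If prompts are first grouped by an embedding, the results apply within each group. We do not study generalization across a continuous embedding.

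Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in Appendix B.

## 3 Learning Classification Circuits

A *history* is a sequence $h=((i_1,x_1),\dots,(i_t,x_t))$ of calls and responses. We write $c(h)$ for its cost and $H$ for the final history of a circuit. Let $U$ be the law of a run in which every call returns a fair coin. The likelihood ratio of $h$ on prompt $z$, relative to $U$, is
$$R_z(h)=\prod_{s\le t}\bigl(1+\mu_{i_s}(z)x_s\bigr).$$

The learner has a cost cap $K\ge1$ and a clipping level $M\ge1$. Put $\Lambda=1+\lambda K$.

**Weights.** On each training prompt $z_1,\dots,z_N$, call every instrument $r$ times. Let $\hat R_j$ be $R_{z_j}$ computed from the empirical means $\hat\mu_j$, and set
$$\hat w(h,y)=\frac1N\sum_{j:\,y(z_j)=y}\min\{\hat R_j(h),M\}.$$

**Dynamic program.** Predicting $d$ at history $h$ when the label is $y$ earns the reward $g(h,d,y)=\Lambda-\mathbf 1\{d\ne y\}-\lambda c(h)$. The learner returns the circuit $\hat\pi$ that attains the maxima in
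$$V(h)=\max\Bigl\{\max_d\sum_y\hat w(h,y)\,g(h,d,y),\ \ \max_i\frac{V(h,(i,+1))+V(h,(i,-1))}2\Bigr\}.\tag{1}$$
Here $i$ ranges over the permitted calls with $c(h)+c_i\le K$, and ties are broken by a fixed rule.

Without clipping, (1) is the Bellman equation of a model with one latent type per training prompt. Clipping limits the reward that a circuit can earn by recognizing an individual training prompt.

**Proposition 1 (Oracle inequality).** *In either regime, for every prompt distribution and every circuit $\pi$ that never spends more than $K$,*
$$\mathbb E\,\mathcal L(\hat\pi)\le\mathcal L(\pi)+\Lambda\Pr\nolimits_\pi\bigl(R_Z(H)>M\bigr)+4\Lambda M\sqrt{\frac{\log(8(2n)^K)}{2N}}+2\Lambda K\sqrt{\frac{2\log(2n)}r}.$$

One can take the largest $M$ for which the third term is at most $\varepsilon$. The learner therefore does not need to know $\gamma$.

## 4 Analysis of the Learned Circuit

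### 4.1 How Much a Circuit Must Find Out

Define the *exposure* of a history by $D_z(h)=\sum_s\mu_{i_s}(z)^2$. With high probability, $\log R_Z(H)$ is not much larger than $D_Z(H)$. A circuit that makes $k$ calls can have exposure $k$, but much less is enough. Put
$$\Psi=\begin{cases}\sqrt k+\gamma k&\text{in the single-use regime},\\[2pt] \varepsilon^{-1}\log(k/\varepsilon)+\gamma^2k&\text{in the repeatable regime}.\end{cases}$$

**Proposition 2 (Near-optimal circuits of low exposure).** *Let $\varepsilon\in(0,1/4]$, $K=k(1+3\lceil\log_2(1/\varepsilon)\rceil)$ and $\delta=\varepsilon/\Lambda$. If the systematic noise is at most $\gamma$, there is a circuit $\pi$ that never spends more than $K$ and satisfies*
$$\mathcal L(\pi)\le\mathrm{OPT}+5\varepsilon,\qquad \Pr\nolimits_\pi\bigl(D_Z(H)>C\log(1/\varepsilon)\Psi\bigr)\le2\delta.$$

The proof adds a stopping rule to a near-optimal circuit. In the single-use regime, the circuit stops once the running vote is decisive. In the repeatable regime, it occasionally *audits* the instrument it has just called by running a sequential test on it. The audits add an $\varepsilon$ fraction to the cost, and they end the run at a rate proportional to the exposure.

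### 4.2 Fundamental Limits of Learning

**Theorem 1 (Upper bound).** *In either regime, for all $\varepsilon\in(0,1/4]$ and $\gamma\in[0,1]$,*
$$N^\star\le\exp\bigl(C\log(1/\varepsilon)\,\Psi\bigr)\,\log n.$$
*The clipped program attains this bound with $r=\mathrm{poly}(k/\varepsilon)\log n$.*

**Theorem 2 (Lower bound).** *For every $\varepsilon\in(0,10^{-3}]$ there is $k_0$ such that, in either regime, for all $n\ge k\ge k_0$ and $\gamma\in[0,1]$,*
$$N^\star\ge\exp(c\,\Psi).$$
*This holds with unit costs, even if the learner is told $\mu(z)$ for every training prompt.*

> **What makes a circuit hard to learn?** With repeated queries, correlation alone has a polynomial price. The exponential part of the sample complexity comes entirely from instruments that favor the wrong label.

The single-use bound does not rely on repeating calls during training.

**Corollary 1 (One response per instrument).** *In the single-use regime, $\exp(C\log(1/\varepsilon)\Psi)\,n\log^2n$ prompts suffice when each training prompt comes with only one response from each instrument.*

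**Remark 2 (Exceptional prompts).** Suppose that Definition 2 fails on a fraction $\eta$ of the prompts. The guarantee of Theorem 1 then worsens by at most $\eta$ in the repeatable regime, and by $O(\eta\log(1/\varepsilon))$ in the single-use regime.

### 4.3 Learning in Polynomial Time

Solving (1) takes exponential time. Moreover, Theorem 2 rules out a sample size polynomial in both $k$ and $1/\varepsilon$. For $\gamma=0$, some slack in cost removes both obstacles.

**Theorem 3 (Polynomial-time learning).** *Consider the repeatable regime with $\gamma=0$, and let $B\ge1$ and $\varepsilon\in(0,1/4]$. There is a learner that uses $O(B^2\varepsilon^{-8}\log n)$ prompts, runs in time $\mathrm{poly}(n,B,1/\varepsilon)$, and returns a circuit $\hat\pi$ with*
$$\mathbb E\,\mathsf E(\hat\pi)\le\inf_{\pi:\,\mathsf C(\pi)\le B}\mathsf E(\pi)+\varepsilon,\qquad \mathsf C(\hat\pi)\le\frac{C\log(1/\varepsilon)}{\varepsilon^3}\,B\log\frac B\varepsilon.$$

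This circuit draws instruments from one fixed distribution, audits them, and returns the first verdict. At fixed $\varepsilon$, using the answers of one instrument to choose another therefore saves at most a logarithmic factor in cost.

## 5 Conclusion

We determined how the data needed to learn a circuit depend on the query price, the systematic noise and the ability to repeat queries. The results are worst-case statements, and the constants are not tuned for practice. A factor $\log(1/\varepsilon)$ remains between the exponents in Theorems 1 and 2. We also leave open whether the logarithmic factor in Theorem 3 can be replaced by a constant, and how the bounds combine with a learned embedding.

## Appendix A: Related Work

**Sequential information acquisition:** Circuits, their objective and their dynamic program are due to Khalaf et al. (2026), who build on Wald (1945) and Chernoff (1959). Li et al. (2026) and Dean et al. (2026) optimize queries to LLMs of known accuracy. Chen et al. (2016) and Gan et al. (2021) give approximation algorithms for noisy tests over an explicit list of hypotheses. The guarantees in all these works take the response model as given. Here the number of prompt types is unbounded, and their distribution is seen only through samples.

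**Learning to aggregate:** Berend and Kontorovich (2013) learn weighted votes of independent experts. Lin and Chen (2023) contrast arbitrary and conditionally independent forecasters. Shah et al. (2021) and Ai et al. (2025) allow ordered or one-dimensional task difficulty. Zhang and Amini (2026) give minimax results for learning LLM ensemble weights. Our benchmark is the best adaptive circuit, and we impose no ordering on prompts or instruments.

**Monotone functions:** The exponent $\sqrt k$ has a counterpart in the learning of monotone functions (Bshouty and Tamon, 1996; O'Donnell and Servedio, 2007). Those results concern product distributions, whereas our responses follow an arbitrary mixture. Our single-use lower bound adapts the random DNF construction of Talagrand (1996).

**Importance sampling:** Clipping likelihood ratios, and using the result as a pessimistic estimate, are standard ideas (Ionides, 2008; Bottou et al., 2013). So is the principle that the sample size is exponential in the information (Chatterjee and Diaconis, 2018). The new step is Proposition 2, which shows that a near-optimal circuit survives clipping. Lemma 1(ii) is a variant of Hellinger subadditivity (Jayram, 2009).

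**Searching for a biased coin:** The audit is a randomized mixture of Wald's tests. It draws on Chandrasekaran and Karp (2014), Jamieson et al. (2016), and Grossman and Moshkovitz (2016). Those papers search for a good coin. We use such tests to limit the information gathered by an arbitrary policy.

## Appendix B: Proofs

### B.1 Change of Measure

Given a circuit's internal randomness, the probability of a history $h$ on prompt $z$ is $R_z(h)$ times its probability under $U$.

**Lemma 1.** *The following hold for every circuit.*

*(i) For all $v$ and all $\delta>0$, $\Pr(R_Z(H)>e^v/\delta)\le\Pr(D_Z(H)>v)+\delta$.*

*(ii) Let $Y=\prod_t(1+\nu_tx_t)$, where $\nu_t\in[-1,1]$ is determined before response $t$. Then $\mathbb E_U(1-Y)_+\le2(\mathbb E_U\sum_t\nu_t^2)^{1/2}$.*

When $Y$ is a likelihood ratio, the left side of (ii) is the total variation distance from $U$.

*Proof.* (i) A response $x$ of mean $\mu$ has $\mathbb E(1+\mu x)=1+\mu^2\le e^{\mu^2}$. Hence $R_ze^{-D_z}$ is a supermartingale on prompt $z$, and Markov's inequality applies.

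(ii) Let $Y'$ be the product stopped when it first reaches $2$. Then $(1-Y)_+\le|1-Y'|$. The martingale increments are orthogonal, so $\mathbb E_U(Y'-1)^2\le4\,\mathbb E_U\sum_t\nu_t^2$. Apply Cauchy–Schwarz. ∎

*Proof of Proposition 1.* Let
$$w(h,y)=\mathbb E\bigl[\mathbf 1\{y(Z)=y\}\min\{R_Z(h),M\}\bigr].$$
For a circuit $\pi$ that spends at most $K$, define $\Gamma(\pi)=\mathbb E_U\sum_yw(H,y)g(H,\hat Y,y)$. Define $\hat\Gamma$ in the same way from $\hat w$. By backward induction, $\hat\pi$ maximizes $\hat\Gamma$.

Without clipping, $\Gamma$ would equal $\Lambda-\mathcal L$. Since $0\le g\le\Lambda$ and $(R-M)_+\le R\,\mathbf 1\{R>M\}$,
$$\Lambda-\mathcal L(\pi)-\Lambda\Pr\nolimits_\pi(R_Z(H)>M)\le\Gamma(\pi)\le\Lambda-\mathcal L(\pi).$$
Writing $\xi=\sup_\pi|\hat\Gamma(\pi)-\Gamma(\pi)|$, we obtain
$$\mathcal L(\hat\pi)\le\mathcal L(\pi)+\Lambda\Pr\nolimits_\pi(R_Z(H)>M)+2\xi.$$

To bound $\xi$, let $\tilde w$ be the empirical weights computed with the exact means. Replacing $w$ by $\tilde w$ changes $\Gamma$ by at most $2\Lambda\max_{h,y}|\tilde w-w|$. There are at most $4(2n)^K$ pairs $(h,y)$. Each $\tilde w(h,y)$ is an average of $N$ independent variables in $[0,M]$ with mean $w(h,y)$. The sub-Gaussian maximal inequality gives
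$$\mathbb E\max_{h,y}|\tilde w-w|\le M\sqrt{\log(8(2n)^K)/(2N)}.$$

Next, couple the runs with means $\mu(z_j)$ and $\hat\mu_j$ call by call. For every circuit this gives
$$\mathbb E_U|\hat R_j(H)-R_{z_j}(H)|\le K\|\hat\mu_j-\mu(z_j)\|_\infty.$$
Clipping is 1-Lipschitz, so replacing $\tilde w$ by $\hat w$ changes the value by at most $\Lambda K$ times the average of these norms. Each norm has expectation at most $\sqrt{2\log(2n)/r}$. ∎

### B.2 Circuits of Low Exposure

Put $K_0=K-k=3k\lceil\log_2(1/\varepsilon)\rceil$.

**Lemma 2 (Capping the cost).** *In either regime, some circuit $\pi_0$ never spends more than $K_0$ and has $\mathsf C(\pi_0)\le k$ and $\mathcal L(\pi_0)\le\mathrm{OPT}+2\varepsilon$.*

*Proof.* Take a deterministic circuit of loss at most $\mathrm{OPT}+\varepsilon$. Stop it at the first history where its conditional expected remaining cost exceeds $k$. This adds at most $1$ to the conditional error and saves more than $\lambda k=1$, so the loss does not increase.

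The expected remaining cost is now at most $k$ at every history of positive probability. In particular, each call costs at most $k$, and the conditional probability of spending more than a further $2k$ is at most $1/2$. By induction on $j$, the total cost exceeds $3kj$ with probability at most $2^{-j}$. Stopping before the cost exceeds $K_0$ therefore adds at most $\varepsilon$ to the loss. ∎

*Proof of Proposition 2, single-use regime.* Let $\Delta=\sqrt{2K_0\log(1/\delta)}$ and $S_t=x_1+\dots+x_t$. Run $\pi_0$, but stop and predict the sign of $S_t$ as soon as $|S_t|\ge\Delta+\gamma K_0$. This does not increase the cost.

Fix a prompt with label $y$. There are at most $K_0$ calls. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$yS_t-\sum_{s\le t}b_{i_s}>-\Delta\qquad\text{for all }t.$$
On this event $yS_t>-\Delta-\gamma K_0$, so an early stop gives the correct label. At the end of the run, the same event gives
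$$\sum_sb_{i_s}<yS_t+\Delta\le2\Delta+\gamma K_0+1.$$
Since $b^2\le|b|\le b+2\gamma$ for $b\in[-\gamma,1]$,
$$D_Z(H)\le2\Delta+3\gamma K_0+1\le C\log(1/\varepsilon)(\sqrt k+\gamma k).$$
The loss is at most $\mathrm{OPT}+2\varepsilon+\delta$. ∎

**Lemma 3 (Audit).** *Let $\beta_0=2^{-j_0}$ for an integer $j_0\ge0$, and let $A\ge1$. There is a randomized procedure that calls one instrument a bounded number of times and then either abstains or returns a sign, called its verdict. If the instrument has mean $\mu$, then:*

*(a) a sign $\sigma$ with $\sigma\mu\le\beta_0/4$ is returned with probability at most $e^{-A}$;*

*(b) if $|\mu|\ge\beta_0$, the sign of $\mu$ is returned with probability at least $\mu^2/32$;*

*(c) the expected number of calls is at most $G=5(j_0+1)+34A$.*

*Proof.* Choose each pair $(\beta,\sigma)\in\{1,\frac12,\dots,\beta_0\}\times\{\pm1\}$ with probability $\beta^2/4$, and abstain with the remaining probability. Call the instrument repeatedly and track
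$$S_t=\sum_{s\le t}(\sigma x_s-\beta/2).$$
Return $\sigma$ if $S_t\ge2A/\beta$. Otherwise, abstain once $S_t\le-1/\beta$ or $t=\lceil60A/\beta^2\rceil$. Let $\tau$ be the number of calls.

Suppose that $\sigma\mu\le\beta/4$. By Hoeffding's lemma, $e^{\beta S_t/2}$ is a supermartingale, which gives (a). The drift is at most $-\beta/4$, and $S_\tau\ge-5/(2\beta)$. Wald's identity gives $\mathbb E\tau\le10/\beta^2$.

Suppose that $\sigma\mu\ge\beta$. Now $e^{-\beta S_t}$ is a supermartingale, so the lower barrier is hit with probability at most $1/e$. The drift is at least $|\mu|/2$, and $S_\tau\le3A/\beta$. Hence $\mathbb E\tau\le6A/(\beta|\mu|)$, and the time limit is reached with probability at most $1/10$. The sign $\sigma$ is therefore returned with probability greater than $1/2$. Taking $\beta\in(|\mu|/2,|\mu|]$ gives (b).

At most two pairs satisfy $\beta/4<\sigma\mu<\beta$, and for them $\tau\le61A/\beta^2$. Adding the three cases, the expected number of calls is at most
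$$2(j_0+1)\cdot\frac{10}4+\frac{6A}4\sum_{\beta\le|\mu|}\frac\beta{|\mu|}+2\cdot\frac{61A}4\le G.\qquad∎$$

*Proof of Proposition 2, repeatable regime.* If $\gamma>1/4$, use $\pi_0$, whose exposure is at most $K_0\le16\gamma^2K_0$. Otherwise let $\beta_0$ be the smallest power of two that is at least $\max\{4\gamma,k^{-1/2}\}$, and let $A=\log(k/\varepsilon)$. Then $G=O(\log(k/\varepsilon))$ and $\beta_0^2k\le64\gamma^2k+4$.

Run $\pi_0$. After each of its calls, audit the same instrument with probability $\varepsilon/G$. If the audit gives a verdict, stop and predict it. Otherwise continue $\pi_0$, ignoring the audit's responses.

*Loss.* The wrong sign $\sigma=-y$ has $\sigma\mu_i\le\gamma\le\beta_0/4$. The circuit $\pi_0$ makes at most $k$ calls on average, so by Lemma 3(a) a wrong verdict has probability at most $ke^{-A}=\varepsilon$. By (c), each call of $\pi_0$ causes at most $\varepsilon$ audit calls on average, all to the same instrument. The expected cost of the audits is thus at most $\varepsilon k$.

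We also stop the run if the total cost of the audits is about to exceed $k$. By Markov's inequality, this happens with probability at most $\varepsilon$. The resulting circuit spends at most $K$ and has loss at most $\mathrm{OPT}+5\varepsilon$.

*Exposure.* The last stopping rule only lowers the exposure, so we ignore it. Write $D=D_1+D_2+D_3$. Here $D_1$ comes from the calls of $\pi_0$ with $|\mu_i|<\beta_0$, $D_2$ from its other calls, and $D_3$ from the audits. Clearly $D_1\le\beta_0^2K_0$ and $\mathbb ED_1\le\beta_0^2k$.

Put $\kappa=\varepsilon/(32G)$. Condition on the prompt and on the complete run of $\pi_0$, generated in advance. By (b), each call of the kind counted in $D_2$ independently triggers a verdict with probability at least $\kappa\mu_i^2$. If $D_2>u+1$, the run has survived all such calls up to and including the first at which their total exposure exceeds $u$. Hence
$$\Pr(D_2>u+1)\le e^{-\kappa u},\qquad \mathbb ED_2\le1+1/\kappa.$$

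Finally, (c) gives $\mathbb ED_3\le\varepsilon\,\mathbb E(D_1+D_2)$. Apply Markov's inequality to $D_3$ and recall that $\varepsilon/\delta=\Lambda$. With probability at least $1-2\delta$,
$$D\le\beta_0^2K_0+1+\kappa^{-1}\log(1/\delta)+\Lambda(1+\kappa^{-1}+\beta_0^2k).$$
Each of $K_0/k$, $\Lambda$ and $\log(1/\delta)$ is $O(\log(1/\varepsilon))$, so this is at most $C\log(1/\varepsilon)\Psi$. ∎

### B.3 Proof of the Upper Bound

*Proof of Theorem 1.* Take the circuit of Proposition 2, let $v$ be its exposure bound, and set $M=e^v/\delta$. By Lemma 1(i), the second term in Proposition 1 is at most $3\Lambda\delta=3\varepsilon$. The last two terms are at most $\varepsilon$ each when
$$N\ge8\Lambda^2M^2\varepsilon^{-2}\log(8(2n)^K),\qquad r\ge8\Lambda^2K^2\varepsilon^{-2}\log(2n).$$
The excess loss is then at most $10\varepsilon$. The required $N$ is $e^{2v}\,\mathrm{poly}(k/\varepsilon)\log n$, and $\log(k/\varepsilon)=O(\log(1/\varepsilon)\Psi)$ in both regimes. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. ∎

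For Remark 2, note that the repeatable proof uses Definition 2 only to bound the probability of a wrong verdict. In the single-use proof, exceptional prompts add at most $\eta$ to the error and at most $\eta$ to the probability of large exposure.

*Proof of Corollary 1.* Take $N$ and $r$ as above. The output of the clipped program is determined by $N$ labels and $Nn$ empirical means. It therefore lies in a fixed class $\mathcal C$ of at most $(2(r+1)^n)^N$ circuits. By Theorem 1, for every admissible distribution some member of $\mathcal C$ is $\varepsilon$-optimal.

A single-use circuit can be run on a record that contains one response per instrument, and its loss on that record lies in $[0,\Lambda]$. By Hoeffding's inequality, minimizing the empirical loss over $\mathcal C$ adds at most $\varepsilon$ in expectation, given $O(\Lambda^2\varepsilon^{-2}\log|\mathcal C|)$ records. Rescaling $\varepsilon$ gives the stated bound. ∎

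### B.4 Proof of the Lower Bound

We prove Theorem 2 with three constructions. Each uses $m\le k$ instruments of unit cost. The rest of the pool returns fair coins, which a circuit can simulate for free, so we ignore it. The learner is told the identity, label and mean vector of each training prompt.

In the first two constructions, $m=\lfloor k/10\rfloor$ and the distribution is uniform on $T$ prompts drawn independently from a law $Q$. If $N\le T/10$, a test prompt is absent from the training set with probability at least $0.9$. It is then a draw from $Q$ that is independent of $\hat\pi$. We verify two properties.

1. Every circuit has error at least $0.4$ on a fresh draw from $Q$.
2. A circuit that knows the $T$ prompts and calls each instrument once has expected error at most $0.1$.

Together these give an average excess loss of at least $0.36-0.2>\varepsilon$, and hence $N^\star>T/10$.

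**Single use: the term $\sqrt k+\gamma k$.** Put $s=1/(10\sqrt m)$ and $\theta=(\gamma+s)/(1+\gamma)$. Under $Q$ the label is uniform. Independently, each edge is $1$ with probability $\theta$ and $-\gamma$ otherwise, so it has mean $s$.

Given the label $y$, the $m$ responses are independent with mean $ys$. By the $\chi^2$ bound, their law is within total variation $\frac12\sqrt{(1+s^2)^m-1}<0.06$ of fair coins. This proves property 1.

Call a prompt *consistent* if every instrument with edge $1$ on it has returned its label. The informed circuit predicts the label of any consistent prompt. The true prompt is always consistent. With probability at least $1-2e^{-0.08m}$, each sign occurs at least $m/4$ times among the responses. In that case each other prompt is consistent with probability at most $(1-\theta)^{m/4}$.

Thus $T=\lfloor e^{\theta m/4}/20\rfloor$ gives property 2 for large $k$. Since $\theta m\ge(\gamma m+\sqrt m/10)/2$, the single-use bound follows.

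**Repeated calls: the term $\gamma^2k$.** Under $Q$ the means $\mu_i$ are independent and uniform on $\{\pm\gamma\}$, and the label is uniform and independent of them. Property 1 is immediate.

The informed circuit predicts the label of the prompt $z$ that maximizes $\sum_ix_i\operatorname{sign}\mu_i(z)$. This score has mean $\gamma m$ for the true prompt and mean $0$ for each other prompt. Each score falls on the wrong side of $\gamma m/2$ with probability at most $e^{-\gamma^2m/8}$. We may therefore take $T=\lfloor e^{\gamma^2m/8}/20\rfloor$. This gives $\log N^\star\ge c\gamma^2k$ whenever $\gamma^2k$ exceeds an absolute constant.

**Repeated calls: the term $\varepsilon^{-1}\log k$.** This construction has $\gamma=0$. It forces a good circuit to sweep the pool. A circuit that knows the distribution can recognize certain rare prompts from that sweep alone, whereas a learner must pay for further calls.

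Fix $\varepsilon$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over circuits. Put $m=\lfloor k/100\rfloor$. Let $\mathcal B$ be the set of powers of $8$ in $[m^{-1/4},m^{-1/8}]$, and set
$$J=|\mathcal B|\asymp\log k,\qquad \ell=10^{-6}J/\varepsilon,\qquad q_\beta=\frac{\ell}{m\beta^2}\le\frac\ell{\sqrt m}.$$
Under $Q$ the label is $+1$ and a scale $\beta$ is uniform on $\mathcal B$. Given $\beta$, each $\mu_i$ independently equals $\beta$ with probability $q_\beta$ and $0$ otherwise. A call is *extra* if its instrument has already returned $-1$.

**Lemma 4 (Detection needs extra calls).** *Suppose that a circuit makes $W\le k$ extra calls on average under $U$. Then its runs under $Q$ and $U$, including internal randomness, are within total variation $64\ell W/(mJ)+o(1)$.*

*Proof.* Fix $\beta$ and write $q=q_\beta$. Let $\rho_i$ be the product of $1+\beta x$ over the responses of instrument $i$ so far. The likelihood ratio of $Q(\cdot\mid\beta)$ to $U$ is $\prod_i(1-q+q\rho_i)$.

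Let $\tilde\rho_i\le8$ be $\rho_i$ frozen when it first reaches $4$. Let $F$ be the number of frozen instruments, and put $Y=\prod_i(1-q+q\tilde\rho_i)$. Since $(1-q)/(1+7q)\ge1-8q$, the likelihood ratio is at least $Y(1-8q)^F$. The total variation at scale $\beta$ is therefore at most
$$\mathbb E_U(1-Y)_++8q\,\mathbb E_UF.\tag{2}$$

Each call multiplies $Y$ by $1+\nu x$ with $0\le\nu\le4q\beta$. The expected number of calls under $U$ is at most $2m+W$. By Lemma 1(ii), the first term of (2) is at most
$$8q\beta\sqrt{2m+k}=O(\sqrt{q\ell})=o(1).$$

For the second term, let $T_\beta$ count the calls made to an instrument whose current $\rho_i$ lies in $(3/2,4)$. Consider the sum $\sum_i(\tilde\rho_i-2)_+^2$, which starts at $0$ and ends at $4F$ or more. A counted call raises it by at most $16\beta^2$ in expectation. Any other call leaves it unchanged, because $\beta\le1/3$. Hence
$$8q\,\mathbb E_UF\le32(\ell/m)\,\mathbb E_UT_\beta.$$

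We claim that each call is counted at no more than two scales. If the instrument has given $t$ responses with sum $S$, then
$$\beta S-\beta^2t\le\log\rho_i\le\beta S-\beta^2t/4.$$
Suppose that the call is counted at $\beta_1<\beta_2<\beta_3$. The upper bound gives $S>0.4/\beta_1$ and $t<4S/\beta_3$. At scale $\beta_2$, the lower bound then gives
$$\log\rho_i\ge\beta_2S(1-4\beta_2/\beta_3)\ge\beta_2S/2>1.6>\log4,$$
which is a contradiction.

A counted call that is not extra follows an initial run of at least $m^{1/8}/3$ responses $+1$ from its instrument. The expected number of such calls under $U$ is $o(1)$. Thus $\sum_\beta\mathbb E_UT_\beta\le2W+o(1)$. Averaging (2) over $\beta$ proves the lemma. ∎

Now put $p=10\varepsilon\le0.01$ and $T=\lfloor\varepsilon e^{\ell/32}\rfloor$. The prompt distribution has three parts.

- *Blank* prompts have mass $1/2$, label $-1$ and $\mu=0$.
- *Expert* prompts have mass $1/2-p$ and label $+1$. One uniformly random instrument has mean $1$, and the others have mean $0$.
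- *Planted* prompts have total mass $p$, shared equally among $T$ independent draws from $Q$.

Consider the circuit that calls each instrument until it returns $-1$. It predicts $+1$ as soon as one instrument gives $\lceil2\log_2k\rceil$ responses $+1$, and predicts $-1$ if none does. Its expected cost is at most $3m+O(\log k)$ and its error is at most $p+o(1)$. Hence $\mathrm{OPT}\le0.05$ for large $k$.

Suppose that $N\le T/100$, and condition on the training data and on $\hat\pi$. We define three quantities for the run of $\hat\pi$ under $U$:

- $W$ is the expected number of extra calls;
- $\alpha$ is the probability of predicting $+1$;
- $\alpha'$ is the probability of predicting $-1$ after calling fewer than $m/4$ distinct instruments.

A run on an expert prompt agrees with a fair-coin run until it calls the expert. The error on expert prompts is therefore at least $3\alpha'/4$, and
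$$\mathcal L(\hat\pi)\ge(\alpha+\alpha')/3+W/(2k).$$
If $\alpha+\alpha'>1/4$ or $W>k$, the excess loss is greater than $0.03>\varepsilon$. Assume that neither holds.

We construct a better circuit $\pi^\ast$ that knows the planted prompts. It simulates $\hat\pi$, but answers every extra call with an internal fair coin. For each planted prompt $z$, it tracks $\prod_i(1+\mu_i(z)x_i)$ over the *first* responses of the instruments called so far. When the simulation ends, it predicts $+1$ if any of these products ever reached $e^{\ell/32}$. Otherwise it follows $\hat\pi$.

*Blank and expert prompts.* The simulation is exact on these prompts, because extra calls go only to instruments of mean $0$. On expert prompts $\pi^\ast$ is therefore no worse than $\hat\pi$. On blank prompts it saves $W/k$ in loss. By Ville's inequality, it adds at most $Te^{-\ell/32}\le\varepsilon$ to their error.

*Planted prompts.* On each of these, $\pi^\ast$ has expected cost at most $3m\le0.03k$. A planted prompt absent from the training set is a fresh draw from $Q$. By Lemma 4, $\hat\pi$ errs on it with probability at least $3/4-64\ell W/(mJ)-o(1)$.

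The rule by which $\pi^\ast$ chooses its calls does not depend on the planted list, and none of its real calls is extra. By Lemma 4 again, it calls at least $m/4$ distinct instruments with probability at least $3/4-o(1)$.

Given $\beta$, the pairs consisting of an instrument's mean and first response, listed in order of first call, are independent and identically distributed. We extend this list with fresh pairs if the run stops early. Each pair satisfies
$$\mathbb E(1+\mu x)^{-1/2}=1-q_\beta+q_\beta\frac{\sqrt{1+\beta}+\sqrt{1-\beta}}2\le1-\frac\ell{8m}.$$
By Markov's inequality, the product over the first $\lceil m/4\rceil$ pairs is below $e^{\ell/32}$ with probability at most $e^{-\ell/64}=o(1)$. Thus $\pi^\ast$ errs on an unseen planted prompt with probability at most $1/4+o(1)$.

At most one percent of the planted prompts were seen, and on these $\pi^\ast$ has loss at most $1.03$. Averaging over the unseen planted prompts, we obtain for large $k$
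$$\mathbb E\bigl[\mathcal L(\hat\pi)-\mathcal L(\pi^\ast)\bigr]\ge\frac W{2k}-\frac\varepsilon2+p\Bigl(0.4-\frac{64\ell W}{mJ}\Bigr)\ge3.5\,\varepsilon.$$
The last step uses $k\le200m$ and $64p\ell/J=6.4\cdot10^{-4}$.

Hence $N^\star>T/100$, so $\log N^\star\ge c\,\varepsilon^{-1}\log(k/\varepsilon)$ for $k\ge k_0(\varepsilon)$. Taking the larger of the two repeatable bounds proves Theorem 2. ∎

### B.5 Proof of the Polynomial-Time Guarantee

*Proof of Theorem 3.* Put $K=B/\varepsilon$ and $\mathcal U=\{u\in\mathbb R_{\ge0}^n:\sum_ic_iu_i\le K\}$. For $u\in\mathcal U$ and a default label $d$, define
$$\varphi_u(z)=\min\Bigl\{1,\ \varepsilon^{-2}\sum_iu_i\mu_i(z)^2\Bigr\},\qquad \Phi(u,d)=\mathbb E\bigl[\mathbf 1\{y(Z)=d\}+\mathbf 1\{y(Z)\ne d\}\varphi_u(Z)\bigr].$$

*Step 1: the maximum of $\Phi$ bounds the accuracy of every circuit.* Let $\mathsf C(\pi)\le B$. Stop $\pi$ before its cost exceeds $K$, which adds at most $\varepsilon$ to its error. Under $U$, let $u_i$ be its expected number of calls to instrument $i$, and let $\alpha_d$ be the probability that it predicts $d$. Then $u\in\mathcal U$.

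If $\varphi_u(z)<1$, Lemma 1(ii) shows that the run on $z$ is within total variation $2\varepsilon$ of the run under $U$. On every prompt with label $y$, the probability of a correct prediction is therefore at most $\alpha_y+(1-\alpha_y)\varphi_u(z)+2\varepsilon$. Averaging over prompts gives
$$1-\mathsf E(\pi)\le\sum_d\alpha_d\Phi(u,d)+3\varepsilon\le\max\Phi+3\varepsilon.$$

*Step 2: every pair $(u,d)$ gives a circuit.* Let $t_0=\lceil32K\varepsilon^{-2}\log(1/\varepsilon)\rceil$ and $A=\log(t_0/\varepsilon)$. Let $\beta_0$ be the largest power of two with $\beta_0^2\le\varepsilon^3/K$. In each of $t_0$ rounds, select instrument $i$ with probability $u_i/K$ and audit it. With the remaining probability, skip the round. Return the first verdict, or $d$ if there is none.

By Lemma 3(c), the expected cost is at most
$$t_0G=O\bigl(K\varepsilon^{-2}\log(1/\varepsilon)\log(K/\varepsilon)\bigr).$$
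By (a) and $\gamma=0$, a wrong verdict has probability at most $\varepsilon$. By (b), a round on prompt $z$ gives a verdict with probability at least
$$\sum_i\frac{u_i}K\cdot\frac{\mu_i(z)^2-\beta_0^2}{32}\ge\frac{\varepsilon^2(\varphi_u(z)-\varepsilon)}{32K}.$$
The probability of no verdict is thus at most $\varepsilon^{(\varphi_u(z)-\varepsilon)_+}$. By convexity of $x\mapsto\varepsilon^x$, this is at most $1-\varphi_u(z)+2\varepsilon$. The circuit therefore has accuracy at least $\Phi(u,d)-3\varepsilon$.

*Step 3: maximizing $\Phi$ from data.* For each $d$, maximizing the empirical version of $\Phi$ over $\mathcal U$ is a linear program. We use a standard Rademacher bound (Shalev-Shwartz and Ben-David, 2014, Chapter 26). For $L$-Lipschitz functions of $\langle u,x\rangle$ with values in $[0,1]$, where $\|u\|_1\le K$ and $\|x\|_\infty\le1$, the expected uniform deviation of an $N$-sample average is $O((1+LK)\sqrt{\log n/N})$. Here $L=\varepsilon^{-2}$ and $x_i=\mu_i(z)^2$.

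Estimating the means from $r$ calls changes $\varphi_u$ by at most $2K\varepsilon^{-2}\|\hat\mu-\mu\|_\infty$. Taking $N$ and $r$ of order $K^2\varepsilon^{-6}\log n$ therefore gives a pair whose expected value of $\Phi$ is within $\varepsilon$ of the maximum.

By Steps 1 and 2, the corresponding circuit has expected error at most $\mathsf E(\pi)+7\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ proves the theorem. ∎
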